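# Exchange Curriculum Learning: Near-Optimal Machine Teaching of Kernel Learners in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a curriculum driven by hardness and diversity can match the best training set for every target. We study students that interpolate with a Matérn-type kernel in fixed dimension, and measure error by the squared distance to the target weights.

Suppose the pool of examples is a Lipschitz domain, a closed submanifold, or a net of one. We prove that any set that is optimal under bounded exchanges, for a budget of $(1+\delta)n$ examples, teaches at least as well as the globally best set of $n$ examples. On finite nets this gives a polynomial-time approximation scheme, with additive error $\epsilon$ at a cost polynomial in $\log(1/\epsilon)$.

If the teacher knows the student's kernel only within a factor $\kappa$, feedback on residuals and coefficients gives the same error in $O(\kappa\delta^{-1}\log(1/\epsilon))$ rounds, with $(1+\delta)(2\kappa-1)^2n+O(1)$ examples per round. For the Laplace kernel, and for the ReLU neural tangent kernel on the sphere, a constant-factor overhead suffices on every finite data set. The logarithmic number of rounds is necessary in general.

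We also obtain an approximation scheme for fitting bias-free two-layer ReLU networks to arbitrary targets under Gaussian inputs of fixed dimension.

## 1 Introduction

Machine teaching asks for a small training set that brings a student close to a target model (Zhu, 2015). Minimax curriculum learning (MCL) (Zhou & Bilmes, 2018) searches for such sets interactively. The student reports its losses, and the teacher replies with a set that is hard and diverse. The analysis of MCL bounds the distance to the minimizer of its own selection objective. It does not compare the selected set with the best set the teacher could have chosen.

We make this comparison for kernel students. Each example $x$ in a pool $V\subseteq\mathbb R^D$ has a feature vector $\phi_x$ in a Hilbert space and a label $\langle w^*,\phi_x\rangle$. Given a finite set $S\subseteq V$, the student returns the minimum-norm interpolant $w_S$, which is the projection of $w^*$ onto the span of $\{\phi_x:x\in S\}$. Define

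$$\mathcal E(S)=\|w^*-w_S\|^2,\qquad \mathcal E_n^*=\inf_{|O|\le n}\mathcal E(O).\tag{1}$$

For general features this is sparse regression. Under a standard complexity assumption, no polynomial-time method matches $\mathcal E^*_n$ with a constant-factor increase in size (Foster et al., 2015). Greedy and exchange methods have guarantees in terms of a submodularity ratio or a restricted condition number (Shalev-Shwartz et al., 2010; Das & Kempe, 2011; Axiotis & Sviridenko, 2021). These quantities degenerate on dense pools, because nearby examples have almost parallel features.

Greedy kernel methods have sharp or nearly sharp rates over classes of targets (Wenzel et al., 2021; Santin et al., 2023; Li & Siegel, 2024). DeVore & Ron (2010) give rates for freely placed centers. Neither kind of result compares a selected set with the optimum for the target at hand. Comparisons of that kind are known for wavelet expansions and finite element meshes (Cohen et al., 2001; Diening et al., 2016). They are also known, up to logarithmic factors, for teaching finite hypothesis classes (Dasgupta et al., 2019).

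Adding a diversity score to pointwise losses can miss the optimum by an arbitrary factor. Take the kernel $e^{-|x-x'|}$ on the line, and give the points $-\eta,0,\eta$ the labels $0,\sqrt\eta,0$. Add $P$ very distant points with label $\sqrt{\epsilon/P}$, where $\eta\ll\epsilon/P$. The triple alone has error about $\epsilon$. Greedy selection by loss and log-determinant diversity takes all $P$ distant points first, and leaves error about $1$. The value of the triple appears only when its members are considered together.

### 1.1 Our Approach: Exchange Curriculum Learning

Our teacher exchanges bounded groups of examples, and scores hardness and redundancy with signed weights. We show that the group size need not grow with the pool or the budget.

The main tool is a separator lemma for kernel expansions. On a regular pool, every expansion splits into almost orthogonal pieces of bounded size after a small fraction of extra points is added. This holds however strongly its coefficients cancel. Applied to the difference between the current model and an optimal one, the lemma produces an improving exchange.

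The use of separators follows the analysis of local search for clustering (Cohen-Addad et al., 2019; Friggstad et al., 2019). The clustering objective is a sum of local costs, whereas (1) involves the inverse of a dense, ill-conditioned matrix. To split it we combine shifted quadtrees (Arora, 1998), moment matching (Greengard & Rokhlin, 1987), hierarchical splines (Giannelli et al., 2012), and Whitney-type patching as in Fefferman et al. (2014). To our knowledge, no approximation scheme for (1) with Matérn kernels was known in dimension two or more.

These are complexity results. The exchange size, and hence the exponent in the running time, grows rapidly with $D$ and $1/\delta$.

## 2 Exchange Curriculum Learning and Machine Teaching

A *weighting* is a finitely supported function $u:V\to\mathbb R$, which we also view as a signed measure. Write $\langle r,u\rangle=\sum_x r(x)u(x)$ and $K(u,v)=\sum_{x,x'}K(x,x')u(x)v(x')$.

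Fix $\nu>0$ and put $s=\nu+D/2$. A *reference kernel of order* $\nu$ is a symmetric kernel $K_0(x,x')=\psi(x-x')$ such that

$$|\partial^\alpha\hat\psi(\xi)|\le C_\alpha(1+|\xi|)^{-2s-|\alpha|}\ \text{ for all }\alpha,\qquad K_0(u,u)\ge c\|u\|^2_{H^{-s}(\mathbb R^D)}\ \text{ for all weightings }u.$$

Every Matérn kernel, $\hat\psi\propto(1+|\xi|^2)^{-s}$, qualifies. The Laplace kernel is the case $\nu=1/2$. For weightings we write $\|u\|^2=K_0(u,u)$.

A *parent set* is $\mathbb R^D$, the closure of a bounded Lipschitz domain, or a compact smooth submanifold without boundary. A *net* of it is a subset that, for some $\eta>0$, is $\eta$-separated and comes within $2\eta$ of every point. We call parent sets and their nets *regular*, and consider two settings:

* **(I)** $V$ is regular, and $\nu>0$ is arbitrary.
* **(II)** $V$ is any finite set, and $0<\nu<1$.

Constants may depend on $D$, the reference kernel, the parent set, and any parameters we name. They never depend on $|V|$, the spacing of a net, the budget, or the target.

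The student's kernel $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$ may be hidden from the teacher, who knows only that

$$\kappa^{-1}K_0\preceq K\preceq K_0\quad\text{on }V.\tag{2}$$

After training on $S_t$, the student reports its coefficients $\mu_t$, where $w_{S_t}=\sum_x\mu_t(x)\phi_x$. It also reports its residuals $r_t(x)=\langle w^*-w_{S_t},\phi_x\rangle$ on the pool. The teacher scores a candidate set $A$ by

$$G_t(A)=\max_{\operatorname{supp}\mu\subseteq A}\ 2\langle r_t,\mu-\mu_t\rangle-\|\mu-\mu_t\|^2.\tag{3}$$

The first term rewards corrections at hard examples. The second penalizes redundant corrections at similar examples. Evaluating (3) takes one linear solve.

Given a budget $k$, an *$m$-exchange* of $A$ is a set $A'\subseteq V$ with $|A'|\le k$ and $|A\triangle A'|\le m$.

**Algorithm 1** Exchange Curriculum Learning

1. **input:** budget $k$, exchange size $m$, constant $c$, accuracy $\epsilon$.
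2. **initialize:** $S_0\leftarrow\emptyset$.
3. **for** $t=0,1,2,\dots$
   * Train the student on $S_t$, receive $\mu_t$ and $r_t$, and set $A\leftarrow S_t$.
   * While some $m$-exchange $A'$ has $G_t(A')+\epsilon>(1+\frac{c}{4k})(G_t(A)+\epsilon)$, set $A\leftarrow A'$.
   * Set $S_{t+1}\leftarrow A$.

### 2.1 Separators and Exchanges

The following three lemmas hold in both settings.

**Lemma 1 (Separator).** *For every $\zeta\in(0,1)$ there is a constant $M$ with the following property. Let $u$ be supported on a finite set $T\subseteq V$. Then there are a partition of $T$ into possibly empty sets $T_l$, sets $Y_l\subseteq V$, and weightings $u_l$ such that $u_l-u|_{T_l}$ is supported on $Y_l$ and*

$$u=\sum_lu_l,\qquad 1\le|T_l|+|Y_l|\le M,\qquad\sum_l|Y_l|\le\zeta|T|,\qquad\sum_l\|u_l\|^2\le M\|u\|^2.$$

*In setting (I), we also have*

$$\sum_{l\ne l'}|K_0(u_l,u_{l'})|\le\zeta\|u\|^2.\tag{4}$$

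**Lemma 2.** *Let $u$ be supported on $S\cup O$. Then $u$ is a sum of at most $C(|O|+1)$ weightings $u_l$, each with at most $C$ support points outside $S$, and $\sum_l\|u_l\|^2\le C\|u\|^2$.*

Both proofs are given in Appendix 4.3. Together they turn a good global direction into a good bounded exchange.

**Lemma 3 (Exchange).** *Let $\gamma,\delta\in(0,1]$. Put $\Lambda=(1+\delta)(2/\gamma-1)^2$ in setting (I), and $\Lambda=C/\gamma^2$ in setting (II). There are constants $m,k_0,c>0$, depending on $\gamma$ and $\delta$, with $k_0=1$ in setting (II), such that the following holds for $n\ge1$ and $k\ge\max\{\Lambda n,k_0\}$.*

*Let $\mu$ and $\mu'$ be supported on sets $S$ and $O$ with $|S|\le k$ and $|O|\le n$. Put $u=\mu'-\mu$, and let $r:V\to\mathbb R$ satisfy $2\langle r,u\rangle\ge\gamma\|u\|^2$. Then there is a weighting $v$ such that $\mu+v$ is supported on an $m$-exchange of $S$ and*

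$$2\langle r,v\rangle-\|v\|^2\ge\frac ck\langle r,u\rangle.$$

The proof is given in Appendix 4.4.

### 2.2 Guarantees at Convergence

When the kernel is known, a slightly larger budget removes all bad local optima.

**Theorem 1 (Local optima).** *In setting (I), let $K=K_0$ and $\delta\in(0,1]$. There is a constant $m$, depending on $\delta$, such that the following holds for every target, every $n\ge1$, and every budget $k\ge(1+\delta)n$. If $|S|\le k$ and no $m$-exchange of $S$ has smaller error, then*

$$\mathcal E(S)\le\mathcal E_n^*.$$

No condition is placed on the separation or the coefficients of the competing set. The next theorem allows an unknown kernel and bounds the number of rounds.

**Theorem 2 (Convergence).** *Let $V$ be finite, let (2) hold, and let $\|w^*\|\le1$, $n\ge1$ and $\delta,\epsilon\in(0,1]$. There are constants $m,c,k_0$, depending on $\delta$ and $\kappa$, with the following property. Suppose that*

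$$k\ge\max\{(1+\delta)(2\kappa-1)^2n,\ k_0\}\ \text{ in setting (I)},\qquad k\ge C\kappa^2n\ \text{ in setting (II)}.$$

*Then Algorithm 1 satisfies*

$$\mathcal E(S_t)\le\mathcal E_n^*+\epsilon\qquad\text{for all }t\ge\frac{11\kappa}{\delta}\ln\frac2\epsilon.$$

*Each round makes $O(k\log(2/\epsilon))$ exchanges. Each exchange is found with $|V|^{O(m)}$ arithmetic operations and evaluations of $K_0$.*

Both theorems are proved in Appendix 4.5. In setting (I), the leading factor in the budget and the number of rounds have no dependence on $D$ beyond $\kappa$.

For $\kappa=1$, budgets below $k_0$ can be handled by exhaustive search. Thus $\lceil(1+\delta)n\rceil$ examples with error at most $\mathcal E_n^*+\epsilon$ can be found in time polynomial in $|V|$ and $\log(1/\epsilon)$.

### 2.3 The Need for Repeated Feedback

**Theorem 3 (Lower bound).** *Let $K_0$ be the Laplace kernel on $\mathbb R$. Let $\kappa>4$, $k\ge1$ and $1\le t_0<n$, and put $q=(\sqrt\kappa-2)/(\sqrt\kappa+2)$. There is a finite labeled pool with the following property. For every randomized teacher with budget $k$ and the feedback above, there are a student satisfying (2) and a unit target with $\mathcal E_n^*=0$ such that, with probability at least $1/2$,*

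$$\min_{t\le t_0}\mathcal E(S_t)\ge(1-q^2)^2q^{2t_0}.$$

The proof, in Appendix 4.6, hides a tridiagonal chain of the kind used by Nesterov (2004). For fixed $\kappa>4$, every teacher needs $\Omega(\min\{n,\log(1/\epsilon)\})$ rounds on some pool, whatever its budget.

## 3 Applications

**Quadrature.** Let $w^*$ be the kernel mean of a probability measure. Then $\mathcal E(S)$ is the squared worst-case error of the optimally weighted quadrature rule with nodes $S$. For Matérn kernels on regular pools, Theorem 1 says that a locally optimal rule with $\lceil(1+\delta)n\rceil$ nodes is at least as accurate as every rule with $n$ nodes.

**Neural tangent kernels.** On the sphere, the tangent kernel of a fully connected ReLU network with biases has the same reproducing kernel Hilbert space as the Laplace kernel (Geifman et al., 2020; Chen & Xu, 2021). By the closed graph theorem the two norms are equivalent, so (2) holds after scaling $K_0$. Theorem 2 in setting (II) gives the following.

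**Corollary 1.** *Fix the input dimension and such a tangent kernel. For every finite data set on the sphere and every target with $\|w^*\|\le1$, Algorithm 1 finds $O(n)$ examples with error at most $\mathcal E^*_n+\epsilon$. It uses $O(\log(2/\epsilon))$ rounds and polynomially many arithmetic operations.*

**Two-layer networks.** The pool may also index neurons. Exact training of two-layer ReLU networks on arbitrary data is NP-hard even in dimension two (Froese & Hertrich, 2023). Under Gaussian inputs, a slight increase in width makes the population problem tractable for every target.

**Corollary 2.** *Fix $d\ge2$ and $\delta\in(0,1]$. Let $x\sim N(0,I_d)$ and $\mathbb EF(x)^2\le1$. Assume oracle access to $\mathbb E[F(x)x]$ and to $\mathbb E[F(x)|v\cdot x|]$ for unit vectors $v$.*

*In $\mathrm{poly}(n,B,1/\epsilon)$ operations one can find a bias-free two-layer ReLU network with at most $\lceil(1+\delta)n\rceil+2$ neurons. Its mean squared error exceeds by at most $\epsilon$ that of every network $\sum_{i\le n}a_i\,\mathrm{ReLU}(v_i\cdot x)$ with unit vectors $v_i$ and $\sum_i|a_i|\le B$.*

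The proof is given in Appendix 4.7. We do not know whether Theorem 1 holds on arbitrary pools, or whether setting (II) extends to $\nu\ge1$.

## 4 Appendix

### 4.1 Multiscale Norms

In Sections 4.1–4.3, distances are measured in the sup norm.

Put $\ell=\lfloor s\rfloor+1$ and fix an odd integer $b\ge\ell+2$. Let $N_b\in C^\ell$ be the cardinal B-spline supported on $[0,b]$. A *cube* is a pair $Q=(j,z)$ with level $j=j_Q\ge0$ and $z=z_Q\in\mathbb Z^D$. Define

$$h_Q=2^{-j},\qquad\theta_Q(x)=\prod_iN_b(2^jx_i-z_i),$$

$$Q^0=h_Q(z+[0,b)^D),\qquad Q^1=h_Q(z+[-1,b+1)^D).$$

The function $\theta_Q$ vanishes outside $Q^0$, and the functions of each level sum to one. The refinement equation reads

$$\theta_P=\sum_{Q:\,j_Q=j_P+1}\omega_{PQ}\theta_Q,\qquad\omega_{PQ}\ge0,\qquad\sum_P\omega_{PQ}=1\ \ (j_Q\ge1).$$

If $\omega_{PQ}>0$, we call $P$ a *parent* of $Q$. In that case $Q^0\subseteq P^0$.

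Call $\varphi$ *$h$-smooth* if $|\partial^\alpha\varphi|\le h^{-|\alpha|}$ for $|\alpha|\le\ell$. Define the seminorms

$$\|u\|_Q=h_Q^\nu\sup\{|\langle\theta_Q\varphi,u\rangle|:\varphi\text{ is }h_Q\text{-smooth on }\overline{Q^0}\}.$$

We use the smooth atomic decomposition of $H^s$ (Triebel, 1997, Section 13). It states that $H^s$ consists of the sums $\sum_Qc_Qh_Q^\nu\varphi_Q$, where $(c_Q)$ is square summable and each $\varphi_Q$ is $h_Q$-smooth and supported in a fixed dilate of $Q^0$. The $H^s$ norm is equivalent to the least possible $(\sum c_Q^2)^{1/2}$.

Split each atom with the partition of unity at its level, and take the dual norm. The two conditions on $K_0$ then give

$$\|u\|^2\asymp\|u\|_{H^{-s}}^2\asymp\sum_Q\|u\|_Q^2.\tag{5}$$

Next let $\psi=\sum_{j\ge0}\psi_j$ be a Littlewood–Paley decomposition, and put $h=2^{-j}$. The bounds on $\hat\psi$ and integration by parts give

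$$|\partial^\alpha\psi_j(x)|\le C_\alpha h^{2\nu-|\alpha|}(1+|x|/h)^{-D-1}.$$

Insert the level-$j$ partition of unity in both arguments of $\psi_j(x-x')$, and apply the definition of the seminorm to each argument in turn. This yields

$$|K_0(u,v)|\le C\sum_{j_R=j_{R'}}\frac{\|u\|_R\|v\|_{R'}}{(1+|z_R-z_{R'}|)^{D+1}}.\tag{6}$$

Put $\tau=\ell$ in setting (I), and $\tau=1$ in setting (II). In both cases $\tau>\nu$.

**Proposition 1.** *Suppose $Q^0$ meets $V$. There is a set $Y_Q\subseteq V$ of at most $C$ points, all within distance $Ch_Q$ of $Q^0$, with the following property. Every weighting $u$ has a weighting $\Pi_Qu$ on $Y_Q$ such that*

$$\|\Pi_Qu\|_R\le C(h_R/h_Q)^\nu\|u\|_Q\qquad(h_R\le h_Q),\tag{7}$$

$$\|\theta_Qu-\Pi_Qu\|_R\le C(h_Q/h_R)^{\tau-\nu}\|u\|_Q\qquad(h_R>h_Q).\tag{8}$$

*Proof.* Write $h=h_Q$. We construct functions $L_y$, for $y\in Y_Q$, that are bounded multiples of $h$-smooth functions on $\overline{Q^0}$. We require that, whenever $\varphi$ is $H$-smooth with $h\le H\le1$, the function $\varphi-\sum_y\varphi(y)L_y$ agrees on $V\cap Q^0$ with $C(h/H)^\tau$ times an $h$-smooth function.

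Given these, set $\Pi_Qu(y)=\langle\theta_QL_y,u\rangle$. Its total variation is at most $Ch^{-\nu}\|u\|_Q$, which proves (7). The identity

$$\langle\varphi,\theta_Qu-\Pi_Qu\rangle=\Big\langle\theta_Q\Big(\varphi-\sum_y\varphi(y)L_y\Big),u\Big\rangle$$

proves (8).

For $\tau=1$, take one point of $V\cap Q^0$ and $L_y=1$. The same choice works for any $\tau$ when $h$ is bounded below by a constant.

For small $h$ in setting (I), use Lagrange interpolation of total degree less than $\ell$. A Lipschitz domain contains a ball of radius $ch$ within distance $h$ of each of its points. Place a scaled copy of a fixed unisolvent set in that ball. On a submanifold, do the same in graph coordinates over a tangent plane. Taylor's theorem gives the required remainder bound.

For a net with spacing $\eta$, there are two cases. If $h/\eta$ exceeds a large constant, move the nodes to nearby net points. The Lagrange bounds persist. Otherwise $V\cap Q^0$ is $ch$-separated, and we take $Y_Q=V\cap Q^0$ with disjoint bumps $L_y$. ∎

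### 4.2 Splitting a Weighting

Fix a finite set $W\subseteq V$. A cube $Q$ is *active* if $Q^0$ meets $W$, and its *cluster* is then $Z(Q)=W\cap Q^1$. Parents of active cubes are active.

For $\lambda\ge1$, two cubes are *$\lambda$-neighbors* if their levels differ by at most one and $\operatorname{dist}(Q^0,Q'^0)\le\lambda\max\{h_Q,h_{Q'}\}$. Each cube has at most $C_\lambda$ neighbors, and these include its parents.

**Proposition 2.** *There are at most $C|W|$ clusters. For each cluster $Z$, at most $C_\lambda$ cubes with cluster $Z$ have an active $\lambda$-neighbor with a different cluster.*

*Proof.* For the first claim we use the shifted-lattice trick from harmonic analysis. Classify the sets $Q^1$ by the residue of $2^{-j}(z-\mathbf 1)$ modulo the odd number $b+2$. Within a class, sets of one level are disjoint, and each is the union of $2^D$ sets of the next level. Each class is therefore laminar, and has at most $2|W|$ distinct nonempty intersections with $W$.

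For the second claim, put $\rho=\operatorname{diam}Z$ and $g=\operatorname{dist}(Z,W\setminus Z)$. Let $Q$ be such a cube, with neighbor $Q'$, and put $h=h_Q$. We always have $\rho\le(b+2)h$.

Suppose $h\ge4\rho$. Since $Z$ has a point in $Q^0$, we get $g\ge h-\rho\ge h/2$. If $Z(Q')\subseteq Z$, then $Z$ meets $Q'^0$, so $Z\subseteq Q'^1$ and $Z(Q')=Z$. This is excluded. Hence $Z(Q')$ has a point outside $Z$, and $g\le C_\lambda h$.

Thus $h\in[\rho/(b+2),4\rho]\cup[g/C_\lambda,2g]$, which allows boundedly many levels. Each level has at most $(b+2)^D$ cubes with cluster $Z$. ∎

Now partition the clusters into *blocks* $l=1,2,\dots$, each with at most $L$ clusters. An active cube belongs to the block of its cluster. Add an empty block $0$, and define weights $p_l(Q)$ as follows:

* if $Q$ is active, $p_l(Q)$ is the indicator of its block;
* if $Q$ is inactive and has level zero, $p_l(Q)$ is the indicator of $l=0$;
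* otherwise, $p_l(Q)=\sum_P\omega_{PQ}p_l(P)$.

Put $\chi_l^j=\sum_{j_Q=j}p_l(Q)\theta_Q$. Let $I$ be the set of active cubes that have a parent in another block. It is finite by Proposition 2.

**Proposition 3.** *There are functions $\chi_l$ and sets $Y_l\subseteq V$ with $|Y_l|\le CL$ and $\sum_l|Y_l|\le C|I|$. For $x\in W$, the value $\chi_l(x)$ is the indicator that the cluster $\{x\}$ lies in block $l$. Every weighting $u$ splits as $u=\sum_lu_l$, where $u_l-\chi_lu$ is supported on $Y_l$ and*

$$\sum_l\|u_l\|^2\le CL\|u\|^2.\tag{9}$$

*In setting (I), with $C$ independent of $L$,*

$$\sum_R\Big(\sum_l\|u_l-\chi_l^{j_R}u\|_R\Big)^2\le C\sum_{Q\in I}\|u\|_Q^2.\tag{10}$$

*Proof.* For $j_Q\ge1$, put $\beta_l(Q)=p_l(Q)-\sum_P\omega_{PQ}p_l(P)$. Then

$$\chi_l^j-\chi_l^{j-1}=\sum_{j_Q=j}\beta_l(Q)\theta_Q,\qquad\sum_l\beta_l(Q)=0,\qquad\sum_l|\beta_l(Q)|\le2.$$

We have $\beta_l(Q)\ne0$ only if $Q\in I$ and $l$ is the block of $Q$ or of a parent. By Proposition 2, this happens for at most $CL$ cubes per block.

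In particular $\chi_l^j$ is eventually independent of $j$. Call its final value $\chi_l$. For $x\in W$, every sufficiently fine cube with $\theta_Q(x)>0$ has cluster $\{x\}$. This gives the stated values of $\chi_l$ on $W$.

Define

$$u_l=\chi_lu-\sum_{Q\in I}\beta_l(Q)\Pi_Qu,\qquad Y_l=\bigcup_{\beta_l(Q)\ne0}Y_Q.$$

The support and size claims follow, as does $\sum_lu_l=u$. For every $j$,

$$u_l-\chi_l^ju=\sum_{j_Q>j}\beta_l(Q)(\theta_Qu-\Pi_Qu)-\sum_{1\le j_Q\le j}\beta_l(Q)\Pi_Qu.$$

Proposition 1 therefore gives

$$\|u_l-\chi_l^{j_R}u\|_R\le\sum_{Q\in I}\Gamma_{RQ}\,|\beta_l(Q)|\,\|u\|_Q,\tag{11}$$

where the matrix $\Gamma$ consists of the following parts.

* For $j_R=j_Q+i$ with $i\ge0$, entries are at most $C2^{-i\nu}$ and vanish unless $R^0$ meets $Y_Q$. This part has $O(1)$ entries per row and per column.
* For $j_Q=j_R+i$ with $i\ge1$, entries are at most $C2^{-i(\tau-\nu)}$ and vanish unless $Q^0$ is within $Ch_R$ of $R^0$. This part has $O(1)$ entries per column and $O(2^{iD})$ entries per row.

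Since $\tau>\nu$, the columns of $\Gamma$ have bounded Euclidean norm. The triangle and Cauchy–Schwarz inequalities, applied to the at most $CL$ nonzero terms of (11), give

$$\sum_l\sum_R\|u_l-\chi_l^{j_R}u\|_R^2\le CL\sum_Q\|u\|_Q^2.$$

Also $\sum_l\|\chi_l^{j_R}u\|_R\le\sum_{j_Q=j_R}\|\theta_Qu\|_R\le C\|u\|_R$. Now (5) proves (9).

In setting (I), Schur's test bounds the operator norm of $\Gamma$ by $C\sum_i(2^{-i\nu}+2^{-i(\ell-\nu-D/2)})$. This is finite because $\ell>s$. Summing (11) over $l$ proves (10). ∎

### 4.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 2.* Apply Proposition 3 with $W=O$ and one cluster per block. There are at most $C|O|+1$ blocks. Each $\chi_l$ is nonzero at no more than one point of $O$, and $|Y_l|\le C$. The norm bound is (9) with $L=1$. ∎

*Proof of Lemma 1.* Take $W=T$. We form the blocks at random, using integers $\lambda,t,J\geq1$ that we fix at the end.

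**The blocks.** Choose a power of two $H\ge2^t(1+\operatorname{diam}T)$, and shift the dyadic grid uniformly in $[0,H)^D$. We call its cubes of side at most $H$ *cells*. A set of diameter $\rho$ fails to lie in a single cell of side $a$ with probability at most $D\rho/a$.

The distinct nonempty intersections of cells with $T$, together with $T$, form a tree under inclusion. Each node has at most $2^D$ children. Assign each cluster to the smallest node containing it.

Call a cluster $Z$ *good* if it is a singleton or lies in a cell of side at most $2^t\operatorname{diam}Z$. A given cluster is bad with probability at most $2D2^{-t}$.

Choose a uniform residue modulo $J$, and cut the edges to the children of all nodes whose depth has that residue. The good clusters assigned to one component form a block. Each bad cluster is a block by itself.

**Blocks have bounded size.** A component has at most $2^{DJ}$ nodes, and a singleton node receives one cluster.

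Suppose another node receives a good cluster $Z$. Let $a$ be the side of the smallest cell defining that node. This is also the smallest cell containing $Z$, so $\operatorname{diam}Z\ge2^{-t}a$. Any cube $Q$ with cluster $Z$ therefore has $h_Q\ge2^{-t}a/(b+2)$.

If $h_Q\ge a$, then $Q^1$ contains the cell, and $Z$ is the node itself. Only $C_t$ cubes of the remaining sizes meet the cell. Hence each block has at most $L=C_t2^{DJ}$ clusters.

**Neighbors are rarely separated.** Let $Q,Q'$ be active $\lambda$-neighbors, and put $h=\max\{h_Q,h_{Q'}\}$. Except with probability $C_\lambda2^{-t}$, both clusters are good and lie in a common cell of side $2^th$.

A cell of side at most $h/2$ that contains $Z(Q)$ lies inside $Q^1$, so its intersection with $T$ is exactly $Z(Q)$. The node of $Z(Q)$ is thus at most $t+1$ edges below the node of the common cell. The same holds for $Q'$. The random cut separates these nodes with probability at most $(2t+2)/J$.

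Call an active cube *exposed* if it has an active $\lambda$-neighbor in another block. Each cube is exposed with probability at most

$$\pi=C_\lambda(2^{-t}+t/J).$$

By Proposition 2, all exposed cubes lie in a deterministic set of at most $C_\lambda|T|$ cubes. By Markov's inequality and (5), some outcome satisfies

$$\#\{\text{exposed cubes}\}\le C_\lambda\pi|T|,\qquad\sum_{Q\text{ exposed}}\|u\|_Q^2\le C\pi\|u\|^2.\tag{12}$$

Fix this outcome and apply Proposition 3. Let $T_l=\{x\in T:\chi_l(x)=1\}$, and discard the indices with $T_l\cup Y_l$ empty. Every cube of $I$ is exposed. All claims except (4) now follow with $M=CL$, provided $C_\lambda\pi$ is small enough.

**Almost orthogonality.** Work in setting (I). If $R$ is inactive, then $\|\chi_l^{j_R}u\|_R=0$. If $R$ is active, unexposed and in block $l(R)$, then $\chi_l^{j_R}$ equals $\mathbf 1[l=l(R)]$ on $T\cap R^0$.

Put $y_R=\|u\|_R$ for active unexposed cubes, and $y_R=0$ otherwise. On exposed cubes, use the bound $\sum_l\|\chi_l^{j_R}u\|_R\le C\|u\|_R$. Then (10) and (12) give

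$$\|u_l\|_R\le y_R\mathbf 1[l=l(R)]+f_{l,R},$$

where $f_{l,R}\geq0$ and the sums $f_R=\sum_lf_{l,R}$ satisfy $\sum_Rf_R^2\le C\pi\|u\|^2$. By (6),

$$\sum_{l\ne l'}|K_0(u_l,u_{l'})|\le C\sum_{j_R=j_{R'}}\frac{y_Ry_{R'}\mathbf 1[l(R)\ne l(R')]+2y_Rf_{R'}+f_Rf_{R'}}{(1+|z_R-z_{R'}|)^{D+1}}.$$

Unexposed cubes of one level in different blocks have $|z_R-z_{R'}|>\lambda$. Young's convolution inequality bounds the right side by

$$C(\lambda^{-1}+\sqrt\pi+\pi)\|u\|^2,$$

with $C$ independent of $\lambda,t,J$. Choose $\lambda$, then $t$, then $J$ sufficiently large. ∎

### 4.4 Proof of Lemma 3

Put $\rho=\langle r,u\rangle$, so that $\|u\|^2\le2\rho/\gamma$. We may assume $\rho>0$. We call $2\langle r,v\rangle-\|v\|^2$ the *gain* of $v$.

**Setting (I).** Put $\alpha=(1+\delta/2)/\Lambda<1$ and

$$c_0=\frac\gamma4\big[1-\alpha(2/\gamma-1)^2\big]>0,\qquad\zeta=\tfrac14\min\{\gamma c_0,\ \alpha-1/\Lambda\}.$$

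Apply Lemma 1 to $u$ on $T=S\cup O$. There are at most $4k$ pieces, and (4) gives $\sum_l\|u_l\|^2\le(1+\zeta)\|u\|^2$.

Let $g_l(\sigma)$ be the gain of $\sigma u_l$. A full step, $\sigma=1$, cancels $\mu$ on $T_l\setminus Y_l$. A short step, $\sigma=\gamma/2$, retains these points. Since $\alpha(1-1/\gamma)+(1-\alpha)\gamma/4=c_0$,

$$\sum_l\big[\alpha g_l(1)+(1-\alpha)g_l(\gamma/2)\big]\ge2\rho(c_0-\zeta/\gamma).$$

Maximize $\sum_l[x_lg_l(1)+(1-x_l)g_l(\gamma/2)]$ over $x_l\in[0,1]$, subject to $\sum_lx_l|S\cap T_l|\ge\alpha|S|$. The point $x_l\equiv\alpha$ is feasible, and an optimal vertex has at most one fractional coordinate. Round that coordinate without decreasing the objective. We obtain steps $\sigma_l\in\{1,\gamma/2\}$ with

$$\sum_lg_l(\sigma_l)\ge2\rho(c_0-\zeta/\gamma),\qquad\sum_{\sigma_l=1}|S\cap T_l|\ge\alpha|S|-M.$$

Define

$$d_l=|O\cap T_l|+|Y_l|-\mathbf 1[\sigma_l=1]\,|S\cap T_l|\in[-M,M].$$

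For any group $\mathcal G$ of pieces, $\mu+\sum_{l\in\mathcal G}\sigma_lu_l$ is supported on a set of size at most $|S|+\sum_{l\in\mathcal G}d_l$. This set differs from $S$ in at most $M|\mathcal G|$ points. Moreover,

$$|S|+\sum_ld_l\le(1-\alpha+1/\Lambda+2\zeta)k+M\le k$$

once $k\ge k_0=2M/(\alpha-1/\Lambda)$. Add $k-|S|$ dummy pieces with $u_l=0$ and $d_l=-1$. The sum of all the $d_l$ is now nonpositive.

We partition the pieces into groups of size at most $2M$, each with nonpositive sum. Build a list by taking a positive $d_l$ whenever the partial sum is nonpositive, and a negative one otherwise. Stop when no positive value remains and the partial sum is nonpositive. The unlisted pieces form singleton groups.

All partial sums in the list lie in $(-M,M]$. While the list has at least $2M$ entries, the pigeonhole principle gives a consecutive zero-sum group of length at most $2M$, which we remove. The remainder is the last group.

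Every group defines a $2M^2$-exchange. By (4), the gains of the groups sum to at least

$$2\rho(c_0-\zeta/\gamma)-\zeta\|u\|^2\ge c_0\rho.$$

At most $4k$ groups contain a genuine piece, so one has gain at least $c_0\rho/(4k)$.

**Setting (II).** Let $M$ be an integer that works in Lemma 1 for $\zeta=1/4$ and exceeds the constant in Lemma 2. Let $g$ be the largest gain of a weighting with at most $M$ support points outside $S$, and let $e$ attain it. By scaling, $\langle r,e\rangle=\|e\|^2=g$, and $|\langle r,v\rangle|\le\sqrt g\,\|v\|$ for every such weighting $v$.

Lemma 2 gives $\rho\le C\sqrt{ng}\,\|u\|$. Hence

$$\rho\le Cng/\gamma,\qquad\|u-e\|^2\le Cng/\gamma^2.\tag{13}$$

It therefore suffices to find an exchange with gain at least $g/2$. Put $S^+=S\cup\operatorname{supp}e$. If $|S^+|\le k$, take $v=e$.

Otherwise, apply Lemma 1 to $u-e$ on $S^+\cup O$, and put $d_l=|O\cap T_l|+|Y_l|-|S^+\cap T_l|$. For $k\ge5n$,

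$$\sum_ld_l\le\tfrac54n-\tfrac34|S^+|\le-k/2.$$

So at least $k/(2M)$ pieces have $d_l\le-1$. For $k\ge2M^2$, choose the $M$ of these with the smallest norms. Let $v'$ be their sum, and let $\sigma$ be the sum of their norms. Then

$$\sigma^2\le2M^4\|u-e\|^2/k\le g/100,$$

by (13), if the constant in $\Lambda=C/\gamma^2$ is large enough.

The weighting $\mu+e+v'$ is supported on an $(M+M^2)$-exchange of $S$, because $|S^+|-M\le k$. Each chosen piece has at most $M$ support points, so $|\langle r,v'\rangle|\le\sqrt g\,\sigma$. The gain of $e+v'$ is therefore at least $g-4\sqrt g\,\sigma-\sigma^2\ge g/2$. ∎

### 4.5 Proofs of Theorems 1 and 2

For a weighting $\mu$, let $\mathcal E(\mu)$ and $r_\mu$ be the error and the residual of the model $\sum_x\mu(x)\phi_x$. Then

$$\mathcal E(\mu)-\mathcal E(\mu+v)=2\langle r_\mu,v\rangle-K(v,v).\tag{14}$$

Fix any $O$ with $|O|\le n$, and let $\mu'$ be the coefficients of $w_O$.

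*Proof of Theorem 1.* Let $\mu$ be the coefficients of $w_S$, and suppose $\mathcal E(S)>\mathcal E(O)$. For $u=\mu'-\mu$, equation (14) gives $2\langle r_\mu,u\rangle>\|u\|^2$.

If $k\ge k_0$, Lemma 3 with $\gamma=1$ gives a strictly improving exchange. If $k<k_0$, then $O$ itself is such an exchange, once we take $m\ge2k_0$. Both cases contradict the hypothesis. ∎

*Proof of Theorem 2.* Put $a=\delta/10$ and $\gamma=(1-a)/\kappa$. Take $m,c,k_0$ from Lemma 3, with $a$ in place of $\delta$. The budget is sufficient in setting (I), since

$$(1+a)(2/\gamma-1)^2\le\frac{(1+a)^3}{(1-a)^2}(2\kappa-1)^2\le(1+\delta)(2\kappa-1)^2.$$

It is sufficient in setting (II), since $\gamma\ge0.9/\kappa$.

Consider round $t$. Let $\mu$ attain $G=G_t(S_{t+1})\ge0$. Put $e=\mu-\mu_t$ and $K_1=K_0-K$, so that $0\preceq K_1\preceq K_0$. By (14),

$$\mathcal E(S_t)-\mathcal E(\mu)=G+K_1(e,e).\tag{15}$$

Put $\tilde r=r_t-K_0e$. Replacing $\mu$ by $\mu+v$ increases the objective in (3) by $2\langle\tilde r,v\rangle-\|v\|^2$. Also $r_\mu=\tilde r+K_1e$.

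Let $u=\mu'-\mu$ and $E=\mathcal E(\mu)-\mathcal E(O)$. Using (14), (2), and $2K_1(e,u)\le\frac a\kappa\|u\|^2+\frac\kappa aK_1(e,e)$, we get

$$2\langle\tilde r,u\rangle=E+K(u,u)-2K_1(e,u)\ge E'+\gamma\|u\|^2,\qquad E'=E-\tfrac\kappa aK_1(e,e).$$

If $E'>0$, Lemma 3 gives an exchange that increases $G_t$ by at least $cE'/(2k)$. The stopping rule therefore forces $E'\le(G+\epsilon)/2$.

Write $E_t=\mathcal E(S_t)-\mathcal E(O)$. Combining the last bound with (15) gives $E\le\frac\kappa a(E_t-E)+\epsilon/2$. The student's fit satisfies $E_{t+1}\le E$, so

$$E_{t+1}-\frac\epsilon2\le\Big(1-\frac1{1+\kappa/a}\Big)\Big(E_t-\frac\epsilon2\Big).$$

Since $E_0\le1$ and $1+\kappa/a\le11\kappa/\delta$, the error bound follows.

Within a round, $G_t(A)+\epsilon$ starts at $\epsilon$. It never exceeds $2$, by (14) and (2). Each exchange multiplies it by more than $1+c/(4k)$, which bounds the number of exchanges. Each search examines $|V|^{O(m)}$ sets, with one linear solve for each. ∎

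### 4.6 Proof of Theorem 3

Take $V=\{2,4,\dots,2P\}$ with $P=n+2kt_0$. Diagonal dominance gives $\frac12I\preceq K_0\preceq2I$.

Fix $x_1\in V$, and choose distinct points $x_2,\dots,x_n$ uniformly from the rest. Let $K=aI-b\mathsf A$, where $\mathsf A$ is the adjacency matrix of the path $x_1,\dots,x_n$, and

$$a+2b=\tfrac12,\qquad a-2b=2/\kappa.$$

Then (2) holds. With $\alpha=b/q$, the determinant of $K$ on the first $i$ path points is

$$\Delta_i=\alpha^i(1+q^2+\dots+q^{2i}).$$

These determinants satisfy $\Delta_i^2-\Delta_{i-1}\Delta_{i+1}=b^{2i}$.

Give $x_1$ the label $y$, where $y^2=\Delta_n/\Delta_{n-1}\ge\alpha$, and give all other points the label zero. Let $w^*$ be the minimum-norm interpolant on $V$. It has norm one and coefficients supported on the path, so $\mathcal E_n^*=0$.

Suppose $x_1,\dots,x_i$ is the longest initial segment of the path in a training set. The student's coefficients are then supported on this segment, and its feedback depends only on $x_1,\dots,x_{i+1}$. The squared norm of its model is $y^2\Delta_{i-1}/\Delta_i$, or zero if $i=0$.

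Suppose $x_{i+1}\notin S_i$ for all $1\le i<t$. The feedback so far depends only on $x_1,\dots,x_t$ and the teacher's coins. Thus $x_{t+1}\in S_t$ with conditional probability at most $k/(P-n)$.

With probability at least $1/2$, this never happens for $1\le t\le t_0$. Each error is then at least

$$y^2\Big(\frac{\Delta_{t_0}}{\Delta_{t_0+1}}-\frac{\Delta_{t_0-1}}{\Delta_{t_0}}\Big)=\frac{y^2b^{2t_0}}{\Delta_{t_0}\Delta_{t_0+1}}\ge(1-q^2)^2q^{2t_0}.$$

By averaging, some fixed path has the required property. ∎

### 4.7 Proof of Corollary 2

Index the features $\phi_v=|v\cdot x|\in L^2$ by the compact submanifold

$$\mathcal M=\{vv^\top/\sqrt2:|v|=1\}\subset\mathbb R^{D},\qquad D=d^2.$$

The Euclidean distance $\rho$ between two of its points satisfies $\rho^2=1-(v\cdot v')^2$, and

$$\mathbb E|v\cdot x||v'\cdot x|=\tfrac2\pi\big(\rho+\sqrt{1-\rho^2}\arccos\rho\big).$$

We check that this is a reference kernel of order $3/2$.

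On $[0,1]$, it has the form $g_1(\rho^2)+\rho^3g_2(\rho^2)$ with $g_1,g_2\in C_c^\infty(\mathbb R)$. Near $\rho=0$ this follows from its power series. Near $\rho=1$ it follows because $t\arcsin t$ is analytic in $t^2$. The Fourier transform of this radial extension is therefore a symbol of order $-(D+3)$, which is the first condition.

The cosine transform has eigenvalues of modulus $\asymp(1+j)^{-(d+2)/2}$ on spherical harmonics of even degree $j$ (Bach, 2017, Appendix D). Hence $K_0(u,u)\asymp\|u\|^2_{H^{-(d+2)/2}(\mathcal M)}$. The trace map $H^{(D+3)/2}(\mathbb R^D)\to H^{(d+2)/2}(\mathcal M)$ is bounded. By duality, this gives the second condition.

Take a net of $\mathcal M$ with spacing $\eta=c\epsilon/(1+B)$. It has $O(\eta^{1-d})$ points. Apply Theorem 2 with $\kappa=1$, accuracy $\epsilon/2$, and the even part of $F$ as target. Use exhaustive search if the budget is below $k_0$. The oracle supplies the labels, so the student can be simulated.

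Any competitor with error greater than one is beaten by the zero function, so consider a competitor with error at most one. Its even part is $\frac12\sum_ia_i|v_i\cdot x|$. Rounding its directions to the net changes this function by $O(B\eta)$ in $L^2$, and increases its squared error by at most $\epsilon/2$. Our even fit is thus within $\epsilon$ of the competitor's.

The odd part of every competitor is linear, and the best linear fit is $x\mapsto\mathbb E[F(x')x']\cdot x$. Add this to our even fit. Even and odd errors are orthogonal, so the error bound follows.

Finally, $|v\cdot x|=2\,\mathrm{ReLU}(v\cdot x)-v\cdot x$. All linear terms can be combined and represented by two further ReLU neurons. ∎
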